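\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\PPAD}{\ensuremath{\mathtt{PPAD}}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cube}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Capacity and Approximate Equilibria in Convex Penalty Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a penalty game, the players play a strategic form game, and each pays a penalty that depends on their own mixed strategy. We show that, for convex penalties, the complexity of finding an equilibrium of constant accuracy is governed by one parameter. The \emph{capacity} of a penalty is the logarithm of the number of disjoint sets of actions on which the player can put constant probability at constant cost. For a fixed number of players and fixed accuracy, we give a deterministic algorithm with running time $\poly(n)\cdot2^{O(\kappa\kappa')}$, where $\kappa$ and $\kappa'$ are the two largest capacities. We then prove two lower bounds, which apply to arbitrary convex penalties once they are multiplied by a small constant weight. If the penalties are fixed, then circuits of size $2^{\tilde\Omega(\kappa\kappa')}$ are needed, under a non-uniform form of the exponential time and PCP hypotheses for \PPAD. If they may be slightly perturbed and are given by oracles, then $2^{\Omega(\kappa\kappa')}$ queries are needed unconditionally, provided that neither capacity is exponential in the other. Hence a family of convex penalties admits a PTAS that is robust to reweighting and bounded perturbation if and only if its capacity is $O(\sqrt{\log n})$. Finally, we show that $L_1$, $L_2^2$ and $L_\infty$ biased games are \PPAD-complete at inverse polynomial accuracy, and that every two player convex penalty game can be approximated within any constant above $1/2$ in polynomial time.
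\end{abstract}

\section{Introduction}

Finding a Nash equilibrium of a bimatrix game is \PPAD-complete~\cite{CDT,DGP}, and the cost of finding a good approximation is by now well understood. Lipton, Markakis and Mehta~\cite{LMM} find an $\eps$-equilibrium of an $n\times n$ game in time $n^{O(\log n/\eps^2)}$. Under hardness hypotheses for \PPAD, this exponent is nearly optimal, both for small constant $\eps$~\cite{BPR,Rub} and for vanishing $\eps$~\cite{Gol}.

These results concern players whose utility is linear in their own strategy. Many models add a non-linear term. In the biased games of Caragiannis, Kurokawa and Procaccia~\cite{CKP}, for example, a player pays for moving away from a base strategy. Deligkas, Fearnley and Spirakis~\cite{DFS} introduced \emph{penalty games} as a common framework for such models. They gave a quasi-polynomial approximation scheme for Lipschitz penalties, and polynomial time algorithms with guarantees $2/3$, $5/7$ and $2/3$ for $L_1$, $L_2^2$ and $L_\infty$ biases. Their hardness result covers only penalties that vanish as the game grows. They named the exact complexity of Lipschitz games and penalty games as their main open question, and they also asked whether distance biased games are \PPAD-complete.

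A worst case over all penalties says little here, because the zero penalty is already hard. In an application, the penalty is the model of the player, and it is the underlying game that varies. We therefore want an answer for each penalty separately: which penalties make equilibria easier to find, and by how much?

The closest work that we know is that of Daskalakis, Golowich, Haghtalab and Shetty~\cite{DGHS}. They study one particular convex restriction, namely that no action has probability above $1/(\sigma n)$. With a fixed number of players, they solve the restricted game deterministically in time $n^{O(\log(1/\sigma)/\eps^2)}$. For a weaker solution concept, they give a randomized algorithm whose running time is quasi-polynomial in $1/\sigma$. They also prove hardness when $\sigma$ or $\eps$ is inverse polynomial. A general convex penalty need not be symmetric or separable, and it does not come with a reference distribution. In this paper we treat all convex penalties.

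\subsection{Our contribution.}

\paragraph{Capacity}
Fix a scale $\delta>0$, and call a set of actions affordable if the player can give it probability at least $\delta$ for an extra penalty of at most $1/\delta$. The capacity $\kappa_\delta$ of the penalty is one plus the logarithm of the largest number of disjoint affordable sets. As in channel coding, it counts the bits that the player can signal through one sampled action. Our results say that, for an equilibrium problem, a player of capacity $\kappa$ behaves like an unpenalized player with $2^{\Theta(\kappa)}$ actions.

\paragraph{An algorithm for convex penalties}
For a fixed number of players, we find an $\eps$-equilibrium deterministically in time
\[
\poly(n)\cdot 2^{O\left(\eps^{-2}(\kappa+\log(1/\eps))(\kappa'+\log(1/\eps))\right)},
\]
where $\kappa$ and $\kappa'$ are the two largest capacities at scale $\Theta(\eps)$ (Theorem~\ref{thm:upper}). The algorithm needs only evaluation oracles for the penalties. It makes no Lipschitz assumption, and it is not told the capacities.

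The algorithm grows a restricted game by adding best responses, in the manner of the double oracle method~\cite{MGB}. Instead of the convex hull of the responses, it keeps their coordinatewise maximum, and this is what allows the capacity to bound the number of rounds. To solve the restricted game we use sampling. The observation that few samples suffice against spread-out opponents is due to~\cite{DGHS}. We derandomize it with expander walks, and convert each sample into a strategy with a low penalty.

\paragraph{Lower bounds for arbitrary convex penalties}
We show that, in any convex penalty of capacity $\kappa$, there are $2^{\Omega(\kappa)}$ disjoint sets of actions that the penalty treats almost interchangeably. This lets us embed smaller games, and it gives two lower bounds. In both, a capacity at scale $\delta$ gives hardness at accuracy $\delta^{O(1)}$, once the penalties are multiplied by weights of at most $\delta^2/4$. Some condition on the weights is necessary: the $L_1$ bias has full capacity, but it is easy once its weight reaches $1/2$~\cite{DFS}.

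The first bound keeps the penalties fixed. It shows that circuits of size $2^{\tilde\Omega(\kappa\kappa')}$ are needed, under a non-uniform version of the hypothesis used in~\cite{BPR,Gol} (Theorem~\ref{thm:fixed}). The second is unconditional and loses no logarithmic factor. If convex functions with values in $[0,\delta]$ may be added to the penalties, and neither capacity is exponential in the other, then $2^{\Omega(\kappa\kappa')}$ oracle queries are needed (Theorem~\ref{thm:query}). It follows that capacity $O(\sqrt{\log n})$ is exactly the condition for a PTAS that is robust to reweighting and bounded perturbation (Corollary~\ref{cor:ptas}). Penalties with a constant Lipschitz constant have capacity $\Theta(\log n)$, so both bounds are quasi-polynomial for every such convex penalty.

\paragraph{Distance biased games}
The same embedding shows that distance biased games are \PPAD-complete at inverse polynomial accuracy, for any efficiently computable base strategies. This holds for the $L_1$ bias with any constant weight below $1/2$, the $L_2^2$ bias with any constant weight, and the $L_\infty$ bias with any constant weight below $1$. For $L_2^2$ and $L_\infty$ biases towards the uniform strategy, we obtain a PTAS for weights $n/2^{O(\sqrt{\log n})}$, and this is nearly tight under our hypothesis. Finally, we approximate every two player convex penalty game within any constant above $1/2$. This guarantee was suggested in~\cite{DFS} as a target for the $L_1$ case.

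\section{Preliminaries}

We write $\Delta^n$ for the set of probability distributions on $[n]=\{1,\dots,n\}$, and $x(S)$ for the probability of a set $S$ under $x$. The positive part of a number or vector $z$ is $z_+$, and $\log$ has base two.

\paragraph{Convex penalty games}
A \emph{convex penalty} is a continuous convex function $f:\Delta^n\to[0,\infty)$. In an $M$-player convex penalty game, player $i$ has a payoff table $U_i:[n]^M\to[0,1]$, which we extend multilinearly, and a convex penalty $f_i$. The utility of player $i$ is
\[
T_i(x)=U_i(x)-f_i(x_i).
\]
We write two player games as $(R,C,f,g)$, with utilities $x^TRy-f(x)$ and $x^TCy-g(y)$. Adding a constant to a penalty does not change the game in any relevant way.

\paragraph{Solution concepts}
The \emph{regret} of player $i$ is $\max_yT_i(y,x_{-i})-T_i(x)$. A strategy with regret at most $\eps$ is an $\eps$-best response, and a profile of $\eps$-best responses is an \emph{$\eps$-equilibrium}. By Rosen's theorem~\cite{Rosen}, a convex penalty game has an exact equilibrium, even if each player is restricted to a non-empty compact convex set of strategies.

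\paragraph{The model of computation}
Payoff tables are given explicitly. Penalties are given by evaluation oracles, together with an upper bound $\Lambda$ on their values. A convex function on $\Delta^n$ that is given in this way can be minimized to within $\alpha$ in time polynomial in $n$ and $\log(\Lambda/\alpha)$~\cite[Section~4.3]{GLS}. The notation $\poly(n)$ includes polynomial factors in the length of the input and in $\log\Lambda$.

\paragraph{Capacity}
The following is the central definition of the paper.

\begin{definition}
For $\delta\in(0,1/2]$, let $N_\delta(f)$ be the largest $N$ for which there are pairwise disjoint sets $S_1,\dots,S_N\subseteq[n]$ and strategies $x^1,\dots,x^N$ with
\[
x^j(S_j)\ge\delta\qquad\text{and}\qquad f(x^j)\le\min f+1/\delta\qquad\text{for all }j.
\]
The \emph{capacity} of $f$ at scale $\delta$ is $\kappa_\delta(f)=1+\log N_\delta(f)$.
\end{definition}

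We have $1\le N_\delta(f)\le n$, and $N_\delta(f)$ can only grow as $\delta$ decreases. If $\max f-\min f\le1/\delta$, then $N_\delta(f)=n$.

\section{An algorithm for convex penalty games}
\label{sec:upper}

In this section we fix the number of players $M\ge2$. We take $\eps\in(0,1]$ and set $\alpha=\eps/(25M^2)$. For each player, the algorithm keeps an \emph{envelope}, which is the coordinatewise maximum of some of the strategies seen so far. We first show that the capacity limits how often an envelope can grow. This is a finite version of the classical fact that a family of densities either is uniformly integrable or contains almost disjoint pieces~\cite{KP}.

\begin{lemma}\label{lem:envelope}
Let $x^1,\dots,x^t$ be strategies with $f(x^s)\le\min f+2$. Let $w^0=0$ and $w^s=\max(w^{s-1},x^s)$. If $\|(x^s-w^{s-1})_+\|_1\ge\alpha$ for every $s$, then $\|w^t\|_1\le t\le 2N_{\alpha/2}(f)/\alpha$.
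\end{lemma}
\begin{proof}
Each step increases $\|w^s\|_1$ by an amount in $[\alpha,1]$. Assign each action $a$ to one index $s$ that maximizes $x^s(a)$, and let $S_s$ be the set of actions assigned to $s$. These sets are disjoint, and $\sum_sx^s(S_s)=\|w^t\|_1\ge\alpha t$. The terms below $\alpha/2$ contribute at most $\alpha t/2$, and every term is at most $1$. So at least $\alpha t/2$ terms are at least $\alpha/2$.
\end{proof}

Now fix non-negative vectors $w_1,\dots,w_M$ with $W_j:=\|w_j\|_1\ge1$. The \emph{excess} of a strategy $x$ of player $j$ is $e_j(x)=\|(x-w_j)_+\|_1$, which is a convex function of $x$. For a pure profile $b$ of the other players, let $w_{-j}(b)=\prod_{l\ne j}w_l(b_l)$. These weights sum to $W_{-j}=\prod_{l\ne j}W_l$. For $z\in\mathbb R^n$, placed in the position of player $j$, define the seminorm
\[
|z|_j=\max_{i\in[M]}\ \max\Big\{\sum_bu_b\,|U_i(z,b)|\ :\ 0\le u\le w_{-j},\ \sum_bu_b\le1\Big\}.
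\]
It can be evaluated by sorting. It measures the effect that a change of strategy has on the payoffs when the other players stay close to their envelopes.

\begin{lemma}\label{lem:hybrid}
Let $x$ and $x'$ be profiles with $e_j(x_j),e_j(x'_j)\le2\alpha$ and $|x_j-x'_j|_j\le9\alpha$ for all $j$. Then $|U_i(x)-U_i(x')|\le6M^2\alpha$ for all $i$.
\end{lemma}
\begin{proof}
Change the strategies one at a time. When player $j$ changes, let $z_l$ be the current strategy of each player $l\ne j$, and let $u=\bigotimes_{l\ne j}\min(z_l,w_l)$. This vector is dominated by both $w_{-j}$ and $\bigotimes_{l\ne j}z_l$, and its mass is at least $1-2(M-1)\alpha$. Since $|U_i(x_j-x_j',b)|\le1$ for all $b$, the payoff changes by at most $9\alpha+2(M-1)\alpha$. The total is $M(2M+7)\alpha\le6M^2\alpha$.
\end{proof}

Next we build a net for the strategies of small excess. The important point is that $n$ does not appear in the base of the exponential.

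\begin{lemma}\label{lem:net}
Let $k$ be the least odd integer with $k\ge\alpha^{-2}\ln(2MW_{-j}/\alpha)$. In time $\poly(n/\alpha)\cdot(W_j/\alpha)^{O(k)}$ we can construct a list of strategies such that every $x$ with $e_j(x)\le\alpha$ satisfies $|x-\hat x|_j\le4\alpha$ for some $\hat x$ in the list.
\end{lemma}
\begin{proof}
Let $Q=\lceil n/\alpha\rceil$. Let $V$ contain $\lceil Qw_j(a)\rceil$ copies of each action $a$, padded with further copies so that $|V|$ is a square and $|V|\le8QW_j$. The Margulis--Gabber--Galil graph on $V$ is $8$-regular, and its non-trivial eigenvalues have absolute value at most $5\sqrt2$~\cite[Section~8]{HLW}. So a suitable power of it has degree $(W_j/\alpha)^{O(1)}$ and normalized adjacency matrix
\[
P=\mathbf 1\mathbf 1^T/|V|+Z,\qquad\|Z\|\le\lambda:=\alpha^2/(80W_j).
\]
For every walk with $k$ vertices, put the empirical distribution of its actions in the list.

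Fix $x$ with $e_j(x)\le\alpha$. Let $S\subseteq V$ contain $\lfloor Q\min(x(a),w_j(a))\rfloor$ copies of each $a$. Then $(1-2\alpha)Q\le|S|\le Q$. Hence $\sigma:=|S|/|V|\ge1/(16W_j)$, and $\lambda/\sigma\le\alpha^2/5$. Let $\bar x$ be the distribution of the action of a uniform element of $S$. Its total variation distance from $x$ is at most $2\alpha$, so $|x-\bar x|_j\le2\alpha$.

Choose $v_1,\dots,v_k$ uniformly among the walks that stay in $S$, counted with multiplicity, and let $\hat x$ be the corresponding member of the list. Fix $i$, $b$ and a sign, and let $h(v)=\pm(U_i(v,b)-U_i(\bar x,b))$ for $v\in S$. By Jensen's inequality and Hoeffding's lemma, the average $\mu$ of $e^{4\alpha h}$ over $S$ lies in $[1,e^{2\alpha^2}]$. Let $E$ be the diagonal matrix with entries $e^{2\alpha h(v)}$, and let $P_S$ be the restriction of $P$ to $S$. Then $\|E\mathbf 1\|_2^2=|S|\mu$ and $\|EP_SE\|\le\sigma\mu+3\lambda$. Since $k-1$ is even, Jensen's inequality applied to the eigenvalues of $P_S$ gives
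\[
\mathbf 1^TP_S^{k-1}\mathbf 1\ge|S|\big(\mathbf 1^TP_S\mathbf 1/|S|\big)^{k-1}\ge|S|(\sigma-\lambda)^{k-1}.
\]
Therefore
\[
\mathbb E\,e^{4\alpha\sum_lh(v_l)}
=\frac{\mathbf 1^TE(EP_SE)^{k-1}E\mathbf 1}{\mathbf 1^TP_S^{k-1}\mathbf 1}
\le\mu^k\Big(\frac{1+3\lambda/\sigma}{1-\lambda/\sigma}\Big)^{k}\le e^{3\alpha^2k}.
\]
By Markov's inequality, $|U_i(\hat x-\bar x,b)|>\alpha$ with probability at most $2e^{-\alpha^2k}$. The profiles $b$ for which this happens for some $i$ have expected total $w_{-j}$-weight at most $2MW_{-j}e^{-\alpha^2k}\le\alpha$. So some walk has $|\hat x-\bar x|_j\le2\alpha$.
\end{proof}

The strategies in this list are sparse, and so their penalties may be very large. We replace each of them with a cheap strategy that has almost the same effect.

\begin{lemma}\label{lem:cheap}
Within the same time bound we can construct a list $\mathcal L_j$ such that, for every $x$ with $e_j(x)\le\alpha$, some $\tilde x\in\mathcal L_j$ satisfies
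\[
e_j(\tilde x)\le2\alpha,\qquad|x-\tilde x|_j\le9\alpha,\qquad f_j(\tilde x)\le f_j(x)+\alpha.
\]
\end{lemma}
\begin{proof}
For each $\hat x$ from Lemma~\ref{lem:net}, let $v(z)=\max\{0,\,e_j(z)-\alpha,\,|z-\hat x|_j-4\alpha\}$. Add to $\mathcal L_j$ a strategy $\tilde x$ that minimizes the convex function $f_j+\frac{\Lambda+1}{\alpha}v$ to within $\alpha$. Given $x$, choose $\hat x$ for which $v(x)=0$. Then $f_j(\tilde x)\le f_j(x)+\alpha$ and $v(\tilde x)\le\alpha$, which gives all three inequalities.
\end{proof}

\begin{tcolorbox}[title=Algorithm 1. $\eps$-equilibrium for a convex penalty game]
\begin{enumerate}
\item For each player $i$, let $w_i$ be a strategy that minimizes $f_i$ to within $\alpha$.
\item Construct the lists $\mathcal L_1,\dots,\mathcal L_M$ for the current envelopes.
\item For every profile $x\in\mathcal L_1\times\dots\times\mathcal L_M$:
\begin{enumerate}
\item Compute an $\alpha$-best response $y_i$ against $x_{-i}$ for each $i$.
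\item If $T_i(y_i,x_{-i})\le T_i(x)+\eps/2$ for all $i$, then return $x$.
\item If $e_i(y_i)>\alpha$ for some $i$, then set $w_i=\max(w_i,y_i)$ and go to Step 2.
\end{enumerate}
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:progress}
Every execution of Step 3 either returns an $\eps$-equilibrium or enlarges an envelope.
\end{lemma}
\begin{proof}
A returned profile has regrets of at most $\eps/2+\alpha\le\eps$. Let $x^*$ be an equilibrium of the game in which each player $i$ is restricted to $\{e_i\le\alpha\}$. Let $x$ be the profile that Lemma~\ref{lem:cheap} provides for $x^*$. Suppose that the loop reaches $x$, and that $e_i(y_i)\le\alpha$ for all $i$. Then $y_i$ is available in the restricted game, and two applications of Lemma~\ref{lem:hybrid} give
\[
T_i(y_i,x_{-i})\le T_i(y_i,x^*_{-i})+6M^2\alpha\le T_i(x^*)+6M^2\alpha\le T_i(x)+(12M^2+1)\alpha.
\]
The last term is at most $0.49\eps$, so $x$ is returned.
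\end{proof}

It remains to bound the running time. An $\alpha$-best response has penalty at most $\min f_i+1+\alpha$, since it competes with a minimizer of $f_i$. So by Lemma~\ref{lem:envelope}, both $W_i$ and the number of updates of $w_i$ are at most $2N_{\alpha/2}(f_i)/\alpha$. Let $K_i=\kappa_{\alpha/2}(f_i)+\log(1/\eps)$. Then $\mathcal L_j$ is built in time $\poly(n/\eps)\cdot2^{O(\eps^{-2}K_j\sum_{l\ne j}K_l)}$. Every product in this exponent involves two different players. Multiplying over the players, and by the number of rounds, gives the following theorem.

\begin{theorem}\label{thm:upper}
For every fixed $M$, Algorithm 1 deterministically finds an $\eps$-equilibrium of an $M$-player convex penalty game in time
\[
\poly(n)\cdot2^{O\left(\eps^{-2}(\kappa+\log(1/\eps))(\kappa'+\log(1/\eps))\right)},
\]
where $\kappa$ and $\kappa'$ are the two largest capacities of the players at scale $\eps/(50M^2)$.
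\end{theorem}

\section{A lower bound for fixed penalties}
\label{sec:embed}

From now on we consider two players. Our lower bounds extend to more players by making the other players irrelevant to these two. In this section we normalize the penalties $f$ and $g$ to have minimum zero. For $\theta\in[0,1]$ and $S\subseteq[n]$, let
\[
\phi(\theta,S)=\max_{x\in\Delta^n}\ \theta\,x(S)-f(x).
\]
This is the value to the player of a bonus $\theta$ on the set $S$. It lies in $[0,1]$, it is non-decreasing in both arguments, and it is $1$-Lipschitz in $\theta$.

\begin{definition}
Let $\gamma\in(0,1/4]$ and $a,\eta>0$. Disjoint sets $S_1,\dots,S_m$ with union $S$ form a \emph{$(\gamma,a,\eta)$-flat family} for $f$ if, for every $j$,
\begin{enumerate}
\item[(F1)] $\phi(1-2\gamma,S_j)\ge a$, and
\item[(F2)] $\phi(\theta,S)\le\phi(\theta,S_j)+\eta$ for all $\theta\in[0,1]$.
\end{enumerate}
\end{definition}

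So each set is worth visiting, and the union is worth hardly more than any one set. To verify (F2), we let $q=\lceil2/\eta\rceil$ and use the potential $\Phi(S)=\sum_{i=1}^q\phi(i/q,S)\in[0,q]$. We have
\begin{equation}\label{eq:potential}
\Phi(S)-\Phi(S_j)\le\eta/2\ \text{ for all }j\quad\Longrightarrow\quad\text{(F2)}.
\end{equation}
Indeed, the function $\phi(\cdot,S)-\phi(\cdot,S_j)$ is non-negative and $1$-Lipschitz, and it is then at most $\eta/2$ at every point $i/q$.

\begin{lemma}\label{lem:flat}
Let $d\in[0,\delta^2/4]$, $\gamma\in(0,1/4]$ and $q=\lceil2/\eta\rceil$. If $m^{q^2}\le N_\delta(f)$, then the penalty $d f$ has a $(\gamma,\delta/4,\eta)$-flat family of $m$ sets.
\end{lemma}
\begin{proof}
Take $\phi$ and $\Phi$ with respect to $df$. Place sets from the definition of $N_\delta(f)$ at the leaves of a complete $m$-ary tree of depth $q^2$, and label each node with the union of the leaves below it. Every label $S$ has $\phi(1-2\gamma,S)\ge\delta/2-d/\delta\ge\delta/4$.

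Start at the root. Whenever there is a child whose potential is lower by more than $\eta/2$, move to it. If we made $q^2$ moves, then the potential would fall by more than $q$, which is impossible. So we stop at an internal node, and by~\eqref{eq:potential} its children form a flat family.
\end{proof}

We now use flat families to simulate a smaller game. Call an $m\times m'$ convex penalty game $(A,B,H,H')$ \emph{normalized} if $H$ and $H'$ take values in $[0,1]$ and are $1$-Lipschitz in the $L_1$ norm. Let $S_1,\dots,S_m$ and $S_1',\dots,S'_{m'}$ be $(\gamma,a,\eta)$-flat families for $f$ and $g$, with unions $S$ and $S'$. For strategies $x$ and $y$, define
\[
\tau=x(S),\qquad\xi_j=x(S_j)/\tau,\qquad\tau'=y(S'),\qquad\zeta_k=y(S'_k)/\tau'.
\]
If a denominator is zero, then the corresponding distribution is arbitrary. Let
\[
R_{il}=\begin{cases}
1-\gamma+\gamma A_{jk}&\text{if }i\in S_j\text{ and }l\in S_k',\\
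1-\gamma&\text{if }i\in S\text{ and }l\notin S',\\
0&\text{if }i\notin S,
\end{cases}
\qquad\qquad h(x)=\gamma\tau H(\xi).
\]
Define $C$ and $h'$ symmetrically from $B$ and $H'$. The function $h$ is the perspective of $\gamma H$ composed with a linear map, so it is a convex penalty with values in $[0,\gamma]$. It vanishes if $H$ does.

\begin{lemma}\label{lem:embed}
Suppose that $8\eta\le a$, and let $(x,y)$ be an $\eta$-equilibrium of $(R,C,f+h,g+h')$. Then $\tau,\tau'\ge a/2$, and $(\xi,\zeta)$ is an $\frac{8\eta}{a\gamma}$-equilibrium of $(\tau'A,\tau B,H,H')$.
\end{lemma}
\begin{proof}
We consider the row player, since the other case is symmetric. Against $y$, a strategy $x$ has utility $\tau\,\theta(\xi)-f(x)$, where
\[
\theta(\xi)=1-\gamma+\gamma\big(\tau'\xi^TA\zeta-H(\xi)\big)\in[1-2\gamma,1].
\]
The function $\theta$ is $\frac12$-Lipschitz in the $L_1$ norm. Let $\xi^+$ maximize it, and let $\theta^+=\theta(\xi^+)\ge1/2$.

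We construct a deviation whose conditional distribution is close to $\xi^+$. Let $x^j$ attain $\phi(\theta^+,S_j)$. Then $\tau_j:=x^j(S_j)>0$ by (F1). Since
\[
\phi(\theta^+,S)\ge\phi(\theta^+,S_j)+\theta^+x^j(S\setminus S_j),
\]
property (F2) gives $x^j(S\setminus S_j)\le2\eta$. Let $\tilde x=\sum_j\lambda_jx^j$, where the probabilities $\lambda_j$ are proportional to $\xi^+_j/\tau_j$, and let $\bar\tau=\sum_j\lambda_j\tau_j$. The vector $(\tilde x(S_j))_j$ equals $\bar\tau\xi^++e$, where $e\ge0$ and $\|e\|_1\le2\eta$. So the mass $\tilde\tau$ and the conditional distribution $\tilde\xi$ of $\tilde x$ satisfy $\tilde\tau\ge\bar\tau$ and $\tilde\tau\|\tilde\xi-\xi^+\|_1\le4\eta$. By the convexity of $f$,
\[
\tilde\tau\,\theta(\tilde\xi)-f(\tilde x)\ \ge\ \bar\tau\theta^+-2\eta-\sum_j\lambda_jf(x^j)\ =\ \sum_j\lambda_j\phi(\theta^+,S_j)-2\eta\ \ge\ \phi(\theta^+,S)-3\eta.
\]
Since $x$ is an $\eta$-best response, it follows that
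\[
\tau\,\theta(\xi)-f(x)\ge\phi(\theta^+,S)-4\eta.
\]
Using $\phi(\theta^+,S)\ge a$, we get $\tau\ge a/2$. Using $\phi(\theta^+,S)\ge\tau\theta^+-f(x)$, we get $\tau(\theta^+-\theta(\xi))\le4\eta$. The regret of $\xi$ in the small game is $(\theta^+-\theta(\xi))/\gamma$, which is therefore at most $8\eta/(a\gamma)$.
\end{proof}

Lemmas~\ref{lem:flat} and~\ref{lem:embed} combine as follows.

\begin{corollary}\label{cor:embed}
Let $\delta\in(0,1/2]$, $d,d'\in[0,\delta^2/4]$, $\gamma\in(0,1/4]$ and $\beta\in(0,1]$. Set
\[
\eta=\frac{\beta\gamma\delta}{32},\qquad q=\lceil2/\eta\rceil,\qquad s=\Big\lfloor\frac{\kappa_\delta(f)-1}{4q^2}\Big\rfloor,\qquad s'=\Big\lfloor\frac{\kappa_\delta(g)-1}{4q^2}\Big\rfloor.
\]
The construction above turns any normalized game $(A,B,H,H')$ with at most $16^s$ rows and $16^{s'}$ columns into a game $(R,C,df+h,d'g+h')$. In every $\eta$-equilibrium of this game we have $\tau,\tau'\ge\delta/8$, and $(\xi,\zeta)$ is a $\beta$-equilibrium of $(\tau'A,\tau B,H,H')$.
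\end{corollary}

With $H=H'=0$, this is an unconditional reduction from ordinary bimatrix games to games with the fixed penalties $df$ and $d'g$. The flat families depend on the penalties and may be hard to find, so we state the consequence for circuits.

\begin{hypothesis}\label{hyp}
There are constants $\eps_0>0$ and $b\ge1$ such that, for all large $D$, no Boolean circuit of size $2^{D/\log^bD}$ solves the following problem. Given a bipartite polymatrix game with $D$ players on each side, maximum degree $3$, two actions per player, and edge payoffs in $[0,1]$ of constant bit length, find a profile with average regret at most $\eps_0$.
\end{hypothesis}

This is the non-uniform version of~\cite[Conjecture~2.1]{Gol}, which combines the exponential time hypothesis for \PPAD\ with the quasilinear PCP conjecture for \PPAD~\cite{BPR}. A proof of the latter has been announced in~\cite{OAI}.

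We need birthday repetition~\cite{AIM,BPR} in a rectangular form. Unequal blocks also appear in~\cite{Gol}. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:birthday}
There is a constant $\eps_1>0$ such that a polymatrix game as above with $D=ss'$ can be transformed into a bimatrix game with at most $s'4^s$ rows and $s8^{s'}$ columns, every $\eps_1$-equilibrium of which yields a profile with average regret at most $\eps_0$. Both transformations take time polynomial in the size of the bimatrix game.
\end{lemma}

\begin{theorem}\label{thm:fixed}
Assume Hypothesis~\ref{hyp}, and fix $\delta\in(0,1/2]$. There is an $\eps=\Omega(\delta^2)$ with the following property. Let $f$ and $g$ be any convex penalties, with capacities $\kappa$ and $\kappa'$ at scale $\delta$, and let $d,d'\in[0,\delta^2/4]$. If $\kappa\kappa'$ is large enough in terms of $\delta$, then every circuit that takes $(R,C)$ and outputs an $\eps$-equilibrium of $(R,C,df,d'g)$ has size at least $2^{\kappa\kappa'/\log^{b+1}(\kappa\kappa')}$.
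\end{theorem}
\begin{proof}
If $\min\{\kappa,\kappa'\}\le\log^{b+1}(\kappa\kappa')$, then the claimed bound is at most $2n$, and the circuit has at least that many inputs. Otherwise, apply Corollary~\ref{cor:embed} with $\gamma=1/4$ and $\beta=\eps_1\delta/8$, and let $\eps=\eta$. Then $D:=ss'=\Theta(\kappa\kappa')$. For large $\kappa\kappa'$ we have $s'\le2^s$ and $s\le2^{s'}$, so the games $(A,B)$ of Lemma~\ref{lem:birthday} can be embedded. A $\beta$-equilibrium of $(\tau'A,\tau B)$ is an $\eps_1$-equilibrium of $(A,B)$.

Each entry of $(R,C)$ is either a constant or a copy of one of $2^{O(s+s')}$ numbers computed from $(A,B)$. The profile $(\xi,\zeta)$ is obtained by summing and normalizing outputs of the circuit. Since $s+s'=O(D/\log^{b+1}D)$, a circuit that violates the theorem gives a circuit of size $2^{O(D/\log^{b+1}D)}$ for the polymatrix problem. This contradicts Hypothesis~\ref{hyp}.
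\end{proof}

\section{An unconditional lower bound}
\label{sec:query}

We now construct a normalized game with $2^{O(s)}$ rows and $2^{O(s')}$ columns whose row penalty hides a path of length $2^{\Omega(ss')}$. We first encode the path in a Lipschitz map, and then encode the map in a convex function. Throughout this section, $D=ss'$ and $\cube=[-1,1]^D$. On $\mathbb R^D$ we use the normalized inner product $\ip XZ=\frac1D\sum_aX_aZ_a$, its norm $\|\cdot\|$, and the normalized $L_1$ norm $|X|=\frac1D\sum_a|X_a|$.

\subsection{A map that hides a path}

The map follows the scheme of Hirsch, Papadimitriou and Vavasis~\cite{HPV}, with the vertices placed at codewords as in~\cite{Rub}. We need a version that remains hard when it is multiplied by an unknown scalar, because of the factors $\tau$ and $\tau'$ in Corollary~\ref{cor:embed}.

Fix $t\in(0,1/2]$ and let $\rho=t/100$. By Hoeffding's inequality, there are $N=\lfloor e^{t^4D/40000}\rfloor$ \emph{codewords} in $\{\pm1\}^D$ whose pairwise inner products have absolute value at most $t^2/100$. We say that $Z\in\cube$ \emph{sees} a codeword $v$ if $\ip Zv\ge t/5$. If $Z$ sees $J\ge1$ codewords, then their average has squared norm between $t^2/25$ and $1/J+t^2/100$. So a point sees at most $34/t^2$ codewords.

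Let $v_0,\dots,v_\ell$ be distinct codewords. Let $P:\mathbb R\to\cube$ be the piecewise linear path with $P(k)=v_k$, which is constant before $0$ and after $\ell$. Let $r(Z)$ be the distance from $Z$ to the set
\[
\Gamma=\{\lambda P(\sigma):\lambda\in[t,1],\ \sigma\in[0,\ell]\}.
\]
Suppose that $Z$ is within $5\rho$ of a point $\lambda P(\sigma)\in\Gamma$ with $\sigma\in[k,k+1]$ and $0\le k<\ell$. Then
\begin{equation}\label{eq:near}
\max\{\ip Z{v_k},\ip Z{v_{k+1}}\}\ge0.44t,\qquad\ip Z{v_i}\le0.06t\quad\text{for }i\notin\{k,k+1\}.
\end{equation}
For such a $Z$, let $\omega_i=(\ip Z{v_i}-t/5)_+$, and define its position $\pi(Z)=\sum_ii\omega_i/\sum_i\omega_i$. By~\eqref{eq:near}, the denominator is at least $t/5$, and $\pi(Z)\in[k,k+1]$. Writing $r=r(Z)$ and $\pi=\pi(Z)$, define $F:\cube\to\cube$ by
\[
F(Z)=\begin{cases}
P(\pi+4-4r/\rho)&\text{if }r\le2\rho,\\
(3-r/\rho)\,P(\pi-4)+(r/\rho-2)\,v_0&\text{if }2\rho\le r\le3\rho,\\
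v_0&\text{if }r\ge3\rho.
\end{cases}
\]
Let $F_l$ be the map built in the same way from the prefix $v_0,\dots,v_l$.

\begin{lemma}\label{lem:map}
The map $F$ has the following properties.
\begin{enumerate}
\item It is $L$-Lipschitz, where $L=11/\rho$.
\item If $\|Z-\lambda F(Z)\|<\rho/2$ for some $\lambda\in[t,1]$, then $Z$ sees $v_{\ell-1}$ or $v_\ell$.
\item If $l+5\le\ell$ and $Z_0$ sees no $v_i$ with $i>l$, then $F=F_{l+5}$ within distance $\rho$ of $Z_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, it is enough to compare two points at distance $\Delta\le\rho$, one of which has $r<3\rho$. Both satisfy~\eqref{eq:near} with the same $k$, so their positions have the form $k+\omega_{k+1}/(\omega_k+\omega_{k+1})$ and differ by at most $5\Delta/t$. The function $r$ is $1$-Lipschitz, the path $P$ is $2$-Lipschitz, and $\cube$ has diameter $2$. So $F$ changes by at most $2(5/t+4/\rho)\Delta+2\Delta/\rho\le L\Delta$.

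For the second claim, observe that if $F(Z)$ lies on the path, then $\lambda F(Z)\in\Gamma$, and so $r<\rho/2$. If it does not, then $2\rho<r<3\rho$ and $\pi>5$. In both cases, let $k$ be the index in~\eqref{eq:near} for a nearest point of $\Gamma$. In the second case, $F(Z)$ is a convex combination of codewords $v_i$ with $i<k$. In the first case, unless $k=\ell-1$, it is a convex combination of codewords $v_i$ with $i\ge k+2$. Either conclusion makes the inner products of $\lambda F(Z)$ with $v_k$ and $v_{k+1}$ at most $t/100$. Then~\eqref{eq:near} gives $\|Z-\lambda F(Z)\|\ge0.43t$, which is a contradiction. So $k=\ell-1$, and the claim follows from~\eqref{eq:near}.

For the third claim, let $\|Z-Z_0\|\le\rho$. If $r(Z)\ge3\rho$, then both maps send $Z$ to $v_0$. Otherwise, the nearest point of $\Gamma$ is within $4\rho$ of $Z_0$, so by~\eqref{eq:near} it has $k\le l$. Then $r(Z)$ and $\pi(Z)$ are the same for the prefix as for the whole path, and $P$ is evaluated only at arguments of at most $l+5$.
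\end{proof}

\subsection{Hiding the map in a convex penalty}

We index the coordinates of $\mathbb R^D$ by $[s']\times[s]$. A pure strategy of the row player is a triple $(i,u,u')$, with $i\in[s']$ and $u,u'\in\{\pm1\}^s$. A pure strategy of the column player is a pair $(j,z)$, with $j\in[s]$ and $z\in\{\pm1\}^{s'}$. Mixed strategies $\xi$ and $\zeta$ define three vectors:
\[
X_{ij}=s'\sum_{u,u'}\xi(i,u,u')\,u_j,\qquad Y_{ij}=s'\sum_{u,u'}\xi(i,u,u')\,u'_j,\qquad V_{ij}=s\sum_z\zeta(j,z)\,z_i.
\]
These linear maps have norm at most $1$ from $\|\cdot\|_1$ to $|\cdot|$. Under $(\xi,\zeta)$ we have $\mathbb E[u_jz_i]=\ip XV$ and $\mathbb E[u'_jz_i]=\ip YV$. A strategy is \emph{balanced} if its index $i$, or $j$, is uniformly distributed. As $\xi$ and $\zeta$ range over the balanced strategies, $(X,Y)$ ranges over exactly $\cube^2$, and $V$ over exactly $\cube$. Let $\mathrm{dev}(\cdot)$ be the $L_1$ distance to the set of balanced strategies.

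Set $\beta_0=\rho^2/400$ and $K=L^2/\beta_0$. The payoff matrices have entries $\hat A=2Ku_jz_i$ and $\hat B=2u'_jz_i$, and the penalties are
\begin{align*}
\hat H(\xi)&=6K\,\mathrm{dev}(\xi)+\max_{Z\in\cube}\Big\{|Y-F(Z)|+K\big(2\ip ZX-\|Z\|^2\big)\Big\},\\
\hat H'(\zeta)&=6K\,\mathrm{dev}(\zeta)+\max_{Z\in\cube}\Big\{2\ip ZV-\|Z\|^2\Big\}.
\end{align*}
For each fixed $Z$, the expressions in braces are convex in the strategy. So both penalties are convex, whatever $F$ is. This is the sup-convolution device of~\cite{LL}. The maxima are $3K$-Lipschitz and lie in $[0,4K]$. Hence, if we divide everything by $16K$ and add $1/2$ to the matrices, we obtain a normalized game $(A,B,H,H')$. Only $H$ depends on the path.

\begin{lemma}\label{lem:solve}
Let $\tau,\tau'\in(0,1]$ satisfy $\tau\tau'\ge t$, and let $(\xi,\zeta)$ be a $\beta_0$-equilibrium of $(\tau'\hat A,\tau\hat B,\hat H,\hat H')$. If $\xi^\circ$ is a nearest balanced strategy to $\xi$, then $X(\xi^\circ)$ sees $v_{\ell-1}$ or $v_\ell$.
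\end{lemma}
\begin{proof}
Apart from the term $6K\,\mathrm{dev}$, each utility is $5K$-Lipschitz in the player's own strategy. So moving to a nearest balanced strategy gains at least $K\,\mathrm{dev}$, and therefore $\mathrm{dev}\le\beta_0/K$ for both players. Such a move changes each payoff of the opponent by at most $2\beta_0$. Hence the balanced profile $(\xi^\circ,\zeta^\circ)$ is a $5\beta_0$-equilibrium.

On balanced strategies, the column player's utility is $2\tau\ip YV-\|V\|^2$. Up to a term that depends only on $V$, the row player's utility is $-K\|X-\tau'V\|^2-\Psi(X,Y)$, where
\[
\Psi(X,Y)=\max_{Z\in\cube}\big\{|Y-F(Z)|-K\|Z-X\|^2\big\}.
\]
Since $F$ is $L$-Lipschitz, we have $0\le\Psi(X,Y)-|Y-F(X)|\le L^2/(4K)\le\beta_0$.

Now let $X,Y,V$ be the vectors of $(\xi^\circ,\zeta^\circ)$. The column player can deviate to $\tau Y$, and the row player can deviate to $(\tau'V,F(\tau'V))$. So
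\[
\|V-\tau Y\|^2\le5\beta_0,\qquad K\|X-\tau'V\|^2+|Y-F(X)|\le6\beta_0.
\]
We also have $\|Y-F(X)\|^2\le2|Y-F(X)|$, because both points are in $\cube$. By the triangle inequality,
\[
\|X-\tau\tau'F(X)\|\le(\sqrt6+\sqrt5+\sqrt{12})\sqrt{\beta_0}<\rho/2.
\]
The claim follows from part 2 of Lemma~\ref{lem:map}.
\end{proof}

Although $\hat H$ is defined by a maximum over the whole cube, one evaluation reveals very little about the path.

\begin{lemma}\label{lem:hard}
There is an absolute constant $c_1$ such that, if $D\ge t^{-c_1}$, then there is a distribution over paths with the following property. An algorithm that evaluates $H$ at most $2^{t^{c_1}D}$ times has probability less than $1/2$ of finding a profile that is a $t^{c_1}$-equilibrium of $(\tau'A,\tau B,H,H')$ for some $\tau,\tau'\in(0,1]$ with $\tau\tau'\ge t$.
\end{lemma}
\begin{proof}
Let the \emph{centre} of a query $\xi$ be the Euclidean projection $Z_0$ of $X(\xi)$ onto $\cube$. For every $Z\in\cube$,
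\[
2\ip ZX-\|Z\|^2\le2\ip{Z_0}X-\|Z_0\|^2-\|Z-Z_0\|^2.
\]
Also $0\le|Y-F(Z)|\le2$. So the maximum in $\hat H(\xi)$ is attained within $\sqrt{2/K}\le\rho$ of $Z_0$, for every map $F:\cube\to\cube$. The answer to the query therefore depends only on the values of $F$ in that ball.

Let $\ell=\lfloor N^{1/3}\rfloor$, and let $v_0,\dots,v_\ell$ be a uniformly random sequence of distinct codewords. By averaging, it suffices to consider a deterministic algorithm that makes $k\le\ell/5-1$ queries. We regard its output $\xi$ as query $k+1$, with centre $X(\xi^\circ)$, where $\xi^\circ$ is chosen by a fixed rule.

Consider a simulated run in which query $j\le k$ is answered using $F_{5j}$ in place of $F$. In this run, query $j$ depends only on $v_0,\dots,v_{5(j-1)}$. Given these, each later vertex is uniform over at least $N-\ell$ codewords. So the probability that, for some $j\le k+1$, the centre of query $j$ sees a vertex $v_i$ with $i>5(j-1)$ is at most
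\[
(k+1)\cdot\frac{34}{t^2}\cdot\frac{\ell}{N-\ell}=O\big(t^{-2}N^{-1/3}\big).
\]
If this does not happen, then by part 3 of Lemma~\ref{lem:map} and induction, the real run equals the simulated one. In that case the centre of the output sees neither $v_{\ell-1}$ nor $v_\ell$. By Lemma~\ref{lem:solve}, the output is then not a $\beta_0/(16K)$-equilibrium of $(\tau'A,\tau B,H,H')$ for any admissible $\tau$ and $\tau'$.

For a large enough $c_1$, the displayed probability is below $1/2$, and we have $t^{c_1}\le\beta_0/(16K)$ and $2^{t^{c_1}D}\le\ell/5-1$.
\end{proof}

We can now place this game inside an arbitrary pair of penalties.

\begin{theorem}\label{thm:query}
There is an absolute constant $c$ with the following property. Let $\delta\in(0,1/2]$ and $d,d'\in[0,\delta^2/4]$. Let $f$ and $g$ be any convex penalties whose capacities $\kappa$ and $\kappa'$ at scale $\delta$ satisfy
\[
\min\{\kappa,\kappa'\}\ge\delta^{-c}\log\big(2\max\{\kappa,\kappa'\}\big).
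\]
Then there are a bimatrix game $(R,C)$ and a convex penalty $h':\Delta^n\to[0,\delta]$ such that the following holds. Any randomized algorithm that, for every convex penalty $h:\Delta^n\to[0,\delta]$, finds a $\delta^c$-equilibrium of $(R,C,df+h,d'g+h')$ with probability at least $1/2$ must evaluate $h$ at least $2^{\delta^c\kappa\kappa'}$ times in the worst case. This is so even if it knows the rest of the game.
\end{theorem}
\begin{proof}
Let $t=(\delta/8)^2$, and apply Corollary~\ref{cor:embed} with $\gamma=\delta/2$ and $\beta=t^{c_1}$. Then $1/\eta$ and $q$ are $\delta^{-O(1)}$. For a large enough $c$, the assumption on the capacities gives
\[
s'\le2^s,\qquad s\le2^{s'},\qquad ss'\ge t^{-c_1},\qquad t^{c_1}ss'\ge\delta^c\kappa\kappa',\qquad\eta\ge\delta^c.
\]
The game $(A,B,H,H')$ has $s'4^s\le16^s$ rows and $s2^{s'}\le16^{s'}$ columns, so it can be embedded. The resulting $R$, $C$ and $h'$ do not depend on the path, and each evaluation of $h$ needs at most one evaluation of $H$. A $\delta^c$-equilibrium of the large game yields a $t^{c_1}$-equilibrium of $(\tau'A,\tau B,H,H')$ with $\tau\tau'\ge t$. The theorem now follows from Lemma~\ref{lem:hard}.
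\end{proof}

Let $(f_n)$ be a sequence of convex penalties, where $f_n$ is defined on $\Delta^n$ and is at most $2^{n^{O(1)}}$. We say that it admits a \emph{robust PTAS} if, for all constants $\eps,d>0$, there is a polynomial time oracle algorithm that finds an $\eps$-equilibrium of every two player convex penalty game in which both penalties differ from $df_n$ by at most $1$ at every point.

\begin{corollary}\label{cor:ptas}
The sequence $(f_n)$ admits a robust PTAS if and only if $\kappa_\delta(f_n)=O(\sqrt{\log n})$ for every fixed $\delta$.
\end{corollary}
\begin{proof}
Suppose that $\tilde f$ is within $1$ of $df_n$. If $\tilde f(x)\le\min\tilde f+1/\delta$, then $f_n(x)\le\min f_n+2/(d\delta)$. So $\kappa_\delta(\tilde f)\le\kappa_{\delta'}(f_n)$ for $\delta'=\delta\min\{1,d/2\}$, and Theorem~\ref{thm:upper} shows that the condition is sufficient. Conversely, suppose that $\kappa_\delta(f_n)/\sqrt{\log n}$ tends to infinity along a subsequence. Then Theorem~\ref{thm:query} applies with $f=g=f_n$ for all large $n$ in that subsequence, and it shows that $n^{\omega(1)}$ queries are needed.
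\end{proof}

\section{Distance biased games}

In a distance biased game, the penalty is $d\|x-p\|_1$, $d\|x-p\|_2^2$ or $d\|x-p\|_\infty$, where $p$ is a base strategy and $d\ge0$ is a weight. The inner product penalty $d\,x^Tx$ differs by a constant from the $L_2^2$ penalty with a uniform base strategy.

\subsection{\PPAD-completeness}

At inverse polynomial accuracy, Lemma~\ref{lem:flat} loses too much. For Lipschitz penalties we can do better by averaging.

\begin{lemma}\label{lem:lipflat}
Let $f$ be a convex penalty that is $\lambda$-Lipschitz in the $L_2$ norm, with $\lambda\ge1$. Let $q=\lceil2/\eta\rceil$ and $k=\lceil(8\lambda q/\eta)^2\rceil$. If $n\ge mk^2$, then in polynomial time we can find $m$ disjoint sets of size $k$ that satisfy (F2).
\end{lemma}
\begin{proof}
Take disjoint sets $G_1,\dots,G_k$ of size $mk$. Fix $\theta$ and any set $S_0$ of size $k$. Let $x^l$ attain $\phi(\theta,G_l)$, and let $\bar x$ be the average of these strategies. Let $z$ be the average of their restrictions to the respective sets $G_l$. These restrictions have disjoint supports, so $\|z\|_2\le1/\sqrt k$.

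Remove $z$ from $\bar x$, and spread its mass uniformly over $S_0$. This moves $\bar x$ by at most $2/\sqrt k$, so by convexity
\[
\phi(\theta,S_0)\ge\theta\|z\|_1-f(\bar x)-\frac{2\lambda}{\sqrt k}\ge\frac1k\sum_l\phi(\theta,G_l)-\frac{2\lambda}{\sqrt k}.
\]
Summing over $\theta=1/q,\dots,1$ gives $\Phi(S_0)\ge\min_l\Phi(G_l)-\eta/4$. By convex minimization we can find a set $G_l$ whose potential is within $\eta/4$ of this minimum. By~\eqref{eq:potential}, any partition of it into sets of size $k$ satisfies (F2).
\end{proof}

\begin{theorem}\label{thm:ppad}
For each player, fix a sequence of base strategies that is computable in time polynomial in $n$, and one of the following penalties with a constant rational weight $d$:
\begin{itemize}
\item $L_1$ with $d<1/2$;
\item $L_2^2$ with any $d$;
\item $L_\infty$ with $d<1$, or with any $d$ if the base strategy is uniform.
\end{itemize}
Given $(R,C)$, and $1/\eps$ in unary, it is \PPAD-complete to find an $\eps$-equilibrium.
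\end{theorem}
\begin{proof}
We first show that there are constants $\gamma$ and $a$ for which a $(\gamma,a,\eta)$-flat family of $m$ sets can be found efficiently, whenever $n$ is a large enough polynomial in $m/\eta$.

For $L_1$ we have $\phi(\theta,S)=\theta p(S)+(\theta-2d)_+(1-p(S))$. Take the singletons of the $m$ actions that are least likely under $p$. Their union has $p(S)\le m/n\le\eta$, which gives (F2). Property (F1) holds with $\gamma=(1-2d)/4$ and $a=2\gamma$.

In the other cases, Lemma~\ref{lem:lipflat} gives (F2). Let $u_j$ be uniform on $S_j$. For $L_2^2$, take $\gamma=1/4$ and the strategy $(1-\mu)p+\mu u_j$ with $\mu=1/(1+8d)$. This shows that $\phi(1/2,S_j)\ge\mu/2-2d\mu^2\ge\mu/4$. For $L_\infty$ with $d<1$, the strategy $u_j$ gives (F1) with $\gamma=(1-d)/4$ and $a=2\gamma$. If $p$ is uniform, then the $L_\infty$ penalty of $u_j$ is at most $d/k\le1/4$, so $\gamma=a=1/4$ works.

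Take the smaller of the two players' values of $\gamma$ and of $a$, and set $\eta=a^2\gamma/(16m)$. By Lemma~\ref{lem:embed} with $H=H'=0$, an $\eta$-equilibrium yields a $1/m$-equilibrium of an arbitrary $m\times m$ bimatrix game. Finding the latter is \PPAD-hard~\cite{CDT}.

For membership, add $\frac\eps2\|x\|_2^2$ to each penalty. This changes regrets by at most $\eps/2$. The best response map becomes single-valued, $\poly(n/\eps)$-Lipschitz, and computable to any precision in polynomial time. Finding a point that such a map almost fixes is in \PPAD~\cite{EY}, and at a suitable inverse polynomial tolerance such a point is an $\eps$-equilibrium.
\end{proof}

For $L_1$ the range of weights is exact, because the base strategy is dominant when $d\ge1/2$~\cite{DFS}. The arXiv version of~\cite{DFS} states that the base strategy is also dominant for $L_\infty$ when $d\ge1$, but this does not hold for all base strategies. For example, take $d=1$, a uniform base strategy on four actions, and the payoff vector $(1,1,0,0)$. Moving to $(\frac12,\frac12,0,0)$ gains $1/2$ and costs $1/4$.

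\subsection{The weight at which a PTAS appears}

We next let the weight grow with the size of the game.

\begin{theorem}
Let $p$ be uniform, let $1\le d\le n$, and suppose that both players have the penalty $d\|x-p\|_2^2$, or that both have $d\|x-p\|_\infty$. There is a PTAS if $d\ge n/2^{O(\sqrt{\log n})}$. Under Hypothesis~\ref{hyp}, there is no PTAS if $d\le n/2^{(\log n)^{1/2+\nu}}$ for a constant $\nu>0$.
\end{theorem}
\begin{proof}
The uniform strategy on $\lceil d\rceil$ actions has penalty at most $1$, so $N_\delta\ge\lfloor n/\lceil d\rceil\rfloor$. Conversely, suppose that $x$ has penalty at most $1/\delta$ and that $x(S)\ge\delta$. In the two cases we get, respectively,
\[
\delta\le\frac{|S|}n+\sqrt{\frac{|S|}{d\delta}}\qquad\text{and}\qquad\delta\le\frac{|S|}n+\frac{|S|}{d\delta}.
\]
Each inequality implies that $|S|\ge\delta^3d/4$. So $\kappa_\delta=\log(n/d)+O(\log(1/\delta))$, and Theorem~\ref{thm:upper} gives the PTAS. For the lower bound, apply Theorem~\ref{thm:fixed} with $\delta=1/2$ to the penalties of weight $16d$, each multiplied by $\delta^2/4=1/16$.
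\end{proof}

\subsection{Approximation guarantees close to $1/2$}

Finally, we return to coarse approximations. The base algorithm of~\cite{DFS}, which follows~\cite{DMP}, takes two best response steps and then mixes. If we take more steps, then the losses caused by the penalties telescope.

\begin{theorem}
For every $\nu>0$, a $(1/2+\nu)$-equilibrium of a two player convex penalty game can be found in time $\poly(n,1/\nu)$.
\end{theorem}
\begin{proof}
Normalize so that $\min f=\min g=0$. Let $x_0$ minimize $f$, let $y_i$ be a best response against $x_i$, and let $x_{i+1}$ be a best response against $y_i$. Let $a_i$ be the row player's regret at $(x_i,y_i)$, and let $b_i$ be the column player's regret at $(x_{i+1},y_i)$. Then
\[
a_i\le1+f(x_i)-f(x_{i+1}),\qquad b_i\le1+g(y_i)-g(y_{i+1}).
\]
Since $f(x_0)=0$ and $g(y_0)\le1$, there is an $i<k$ with $a_i+b_i\le2+1/k$. If this sum is zero, then $(x_i,y_i)$ is an equilibrium. Otherwise let $\mu=b_i/(a_i+b_i)$, and consider the profile $(\mu x_i+(1-\mu)x_{i+1},\,y_i)$. Both regrets are convex in the row player's strategy, so both are at most
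\[
\frac{a_ib_i}{a_i+b_i}\le\frac{a_i+b_i}4\le\frac12+\frac1{4k}.
\]
Using $\alpha$-best responses adds $O(\alpha)$ to these bounds, so we can take $k=\lceil1/\nu\rceil$ and let $\alpha$ be a small multiple of $\nu$.
\end{proof}

\section{Conclusions}

We have shown that the product of the two largest capacities is the exponent of equilibrium computation in convex penalty games, at constant accuracy and up to a constant reweighting of the penalties. One algorithm attains this exponent for all convex penalties. It is optimal up to logarithmic factors for fixed penalties under Hypothesis~\ref{hyp}. It is optimal up to constant factors for perturbed penalties, when neither capacity is exponential in the other.

Several questions remain. The first is to locate the exact weight at which a given penalty becomes hard, as is now known for the $L_1$ bias. The second concerns the very unbalanced capacities that Theorem~\ref{thm:query} excludes, where our algorithm takes time $n^{O(\log\log n)}$. The third is to find the right parameter for non-convex penalties. It cannot be the capacity: a penalty that forbids mixing has full capacity, but the pure profiles can be checked in polynomial time.

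\appendix
\section{Proof of Lemma~\ref{lem:birthday}}
\label{app}

We follow the reduction of~\cite{BPR}, including its use of Alth\"ofer's game~\cite{Alt}, with unequal blocks.

Split the left vertices into $s'$ blocks of size $s$. Assign the right vertices to $s$ blocks, one vertex at a time. Each vertex goes to a block that currently has fewer than $2s'$ members, and fewer than $20$ edges to each left block that contains a neighbour of the vertex. The first condition excludes at most $s/2$ blocks. A left block has at most $3s$ edges, so the second condition excludes at most $9s/20$ blocks. Hence a choice always exists, and at the end there are at most $22$ edges between any two blocks.

The row player chooses a left block $i$, an action for each of its vertices, and a set $J\subseteq[s]$. The column player chooses a right block $j$, an action for each of its vertices, and a set $I\subseteq[s']$. Let $\Sigma\in[0,22]$ be the total payoff of the left vertices on the edges between blocks $i$ and $j$. For a small constant $\mu\le1/22$, the row player receives
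\[
\mu\Sigma+\big(\mathbf 1[j\in J]-|J|/s\big)-\big(\mathbf 1[i\in I]-|I|/s'\big).
\]
The column player's payoff is defined symmetrically.

Consider a $\mu^2$-equilibrium, and let $\Delta$ be the total variation distance between the distribution of $i$ and the uniform distribution. The column player can change $I$ alone, so $\mathbb E\big[\mathbf 1[i\in I]-|I|/s'\big]\ge\Delta-\mu^2$. The row player can make this expectation zero by choosing $i$ uniformly and keeping the distribution of $J$, at a loss of at most $22\mu$ in the first term. So $\Delta\le22\mu+2\mu^2\le24\mu$. The same holds for $j$, and therefore the pair $(i,j)$ is within $48\mu$ of uniform.

Give each vertex the distribution of its action conditioned on its block being chosen, or an arbitrary distribution if that block is never chosen. Then $\mathbb E\,\Sigma$ is within $22\cdot48\mu$ of the average payoff of the $ss'$ left vertices. This remains true if the row player keeps the distribution of $(i,J)$ and switches every left vertex to a best response. That deviation gains at most $\mu^2$, so the average regret on the left is at most $(2\cdot22\cdot48+1)\mu=2113\mu$. The same bound holds on the right. Take $\mu\le\eps_0/2113$. All payoffs lie in $[-4,4]$, so rescaling them to $[0,1]$ proves the lemma with $\eps_1=\mu^2/8$. \qed

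\end{document}
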